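# Bets That Are Never Called Off: Limits of Dynamic Agreement with Plausibility Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pacuit and Yang proved that the Monderer–Samet–Neeman agreement theorem does not need the product rule. We show that its dynamic counterpart, the no-betting theorem, fails under their axioms without multiplication, and we determine exactly by how much. Two agents take turns confirming that their posteriors of an event are at least $b$ and at most $a$, respectively, where $0<a<b<1$. We consider countable models with real-valued, countably additive beliefs conditional on every nonempty event. The supremum of the prior plausibility that neither agent ever withdraws is $\max\{a,1-b\}$. Without the axiom CP6, it rises to $a+1-b$ when $b-a\le\min\{a,1-b\}$, and is unchanged otherwise. In contrast, two agents who announce their exact posteriors converge to agreement at every state of positive prior plausibility.

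## 1 Introduction

Aumann's theorem [2] says that Bayesians with a common prior cannot have common knowledge of different posteriors. In 1983, Sebenius and Geanakoplos [17] gave it a dynamic form. Let two such agents discuss a bet on an event, each saying in turn whether she still wants to take her side. Every acceptance reveals information, and if the information partitions are finite, someone eventually refuses. When each agent demands a fixed positive margin, the probability that the bet survives $n$ rounds decays geometrically, at a rate independent of the model.

Three lines of research lead to the question studied here.

1. The first concerns how Bayesians *reach* agreement. Geanakoplos and Polemarchakis [8] treated finite partitions, and Nielsen [12] general probability spaces. Aaronson [1] bounded the time to approximate agreement independently of the number of states. More recent work characterizes Bayesian dialogues [7] and allows noisy communication [14].

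2. The second replaces probabilities by qualitative beliefs or decisions. A sure-thing principle gives consensus on finite spaces [3, 4], and Schipper [16] proves such a result for ranking functions. On infinite spaces, transfinitely many rounds may be needed [5, 6]. These results concern whether a dialogue ends, rather than how much prior weight a long dialogue can have.

3. The third weakens common knowledge. Monderer and Samet [10] and Neeman [11] showed that commonly $p$-believed posteriors differ by at most $1-p$. Pacuit and Yang [13] extended this *MSN theorem* to conditional plausibility measures [9] satisfying additivity axioms A1–A4. One of their theorems assumes a multiplication. The other assumes two comparison axioms, CP6 and CP7, and obtains the same bound as in the Bayesian case.

We ask whether the theorem without multiplication can be strengthened to a dynamic one. Let one agent accept when her posterior is at least $b$, and the other when his is at most $a$, where $0<a<b<1$. For countable models with real-valued, countably additive beliefs conditional on every nonempty event, the answer is as follows. The first row is classical, and we prove the other two.

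| Assumptions | Supremum of the prior plausibility that nobody ever refuses |
|---|---|
| Product rule | $0$ |
| A1–A4, CP6, CP7 | $\max\{a,1-b\}$ |
| A1–A4 | $a+1-b$ if $b-a\le\min\{a,1-b\}$; otherwise $\max\{a,1-b\}$ |

For $a=0.49$ and $b=0.51$, the values are $0$, $0.49$ and $0.98$. The last row is discontinuous: its value at $a=1/3$, $b=2/3$ is $2/3$, and it is at most $1/3$ for every strictly larger interval $[a,b]$. The same values arise for finite models in the limit of many rounds. They are also the exact bounds on the failure of martingale convergence in these models.

Although martingale convergence fails, we prove under A1–A4 alone that two agents who announce *exact* posteriors converge to agreement at every state of positive prior plausibility. So one of the two classical dialogues survives the loss of the product rule and the other does not.

Section 2 recalls the no-betting theorem, and Section 3 introduces the models. Section 4 contains the examples and matching upper bounds. Section 5 treats exact announcements, and Section 6 concludes. The appendices give examples without null states.

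## 2 Background: The No-Betting Theorem

Throughout, fix $0<a<b<1$ and put $\varepsilon=b-a$. Let $W$ be a finite or countable set of states, let $\Pi_1,\Pi_2$ be the agents' information partitions, and let $E\subseteq W$. An agent whose information is the nonempty set $S$ has a belief $\mu_S$, which is a probability measure concentrated on $S$. The prior is $P=\mu_W$.

A ticket pays 1 if $E$ occurs. Agent 1 can buy it at price $b$, and agent 2 can sell it at price $a$.

**Definition 2.1 (Betting Dialogue).** Put $R_0=W$ and
$$R_t=\begin{cases}\{w\in R_{t-1}\mid \mu_{\Pi_1(w)\cap R_{t-1}}(E)\ge b\}&\text{if $t$ is odd},\\ \{w\in R_{t-1}\mid \mu_{\Pi_2(w)\cap R_{t-1}}(E)\le a\}&\text{if $t$ is even}.\end{cases}$$
Thus $R_t$ is the event that the bet survives $t$ rounds, and $R_\infty=\bigcap_tR_t$ is the event that nobody ever refuses.

The following is a standard quantitative form of the result in [17].

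**Theorem 2.2 (No-Betting Theorem).** Suppose that $P$ is strictly positive and $\mu_S=P(\cdot\mid S)$ for all nonempty $S$. Then $P(R_n)\le(1-\varepsilon)^{n-1}$ for $n\ge1$.

*Proof.* Assume $R_n\ne\emptyset$. For $1\le t\le n$, the numbers $P(E\mid R_t)$ are alternately at least $b$ and at most $a$. Consecutive ones differ by at most $1-P(R_{t+1}\mid R_t)$. Hence $P(R_{t+1}\mid R_t)\le1-\varepsilon$, and we multiply these inequalities. ∎

## 3 Discrete Epistemic Plausibility Models

We specialize the additive models with a common prior of [13] to the scale $[0,1]$ with ordinary addition, writing $\mu_S(F)$ for $Pl(F\mid S)$.

**Definition 3.1 (Discrete Model).** A **discrete model** consists of a finite or countable set $W$, partitions $\Pi_1,\Pi_2$, and a countably additive probability measure $\mu_S$ concentrated on each nonempty $S\subseteq W$, such that:

**(A4)** If $\mathcal S$ is a nonempty family of disjoint nonempty sets and $\alpha\le\mu_S(F)\le\beta$ for all $S\in\mathcal S$, then $\alpha\le\mu_{\bigcup\mathcal S}(F)\le\beta$.

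The model is **positive** if $\mu_S(w)>0$ whenever $w\in S$.

The axioms CP1–CP4 and A1–A3 of [13] hold automatically, as does acceptability. So does CP7, which only requires certain values to be comparable. The remaining hypothesis of the MSN theorem without multiplication is:

**(CP6)** If $F,G\subseteq A\cap B$ and $0\ne\mu_A(F)\ge\mu_B(F)$, then $\mu_A(G)\ge\mu_B(G)$.

**Lemma 3.2.** Suppose that $\emptyset\ne S\subseteq U$ in a discrete model. Then:

1. (*Regularity*) $\mu_U(F)\le\mu_S(F)$ for all $F\subseteq S$.
2. $|\mu_U(F)-\mu_S(F)|\le\mu_U(U\setminus S)$ for all $F$.

*Proof.* If $S\neq U$, part 1 is A4 for $\{S,U\setminus S\}$. It gives $\mu_U(F)\le\mu_S(F)+\mu_U(U\setminus S)$ for all $F$. Apply this also to the complement of $F$ to get part 2. ∎

The next lemma is used to check the examples.

**Lemma 3.3.** Suppose that each nonempty $S\subseteq W$ carries a probability measure $\mu_S$.

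1. A4 holds if it holds for families of two sets, and $\mu_{U_n}(w)\to\mu_U(w)$ for all $w$ whenever $U_n$ increases to $U$.
2. CP6 holds if the sets can be given linearly ordered *sizes* $s(S)$ with the following property. Whenever $w\in A\cap B$ and $s(A)\le s(B)$, we have $\mu_A(w)\ge\mu_B(w)$, with strict inequality if $s(A)<s(B)$ and $\mu_B(w)>0$.

*Proof.* For part 1, induction handles finite families. Countable families follow because pointwise convergence of probability mass functions to a probability mass function implies convergence on every event. For part 2, the hypothesis of CP6 excludes $s(B)<s(A)$, and $s(A)\le s(B)$ gives its conclusion. ∎

**Remark 3.4.** Suppose that a discrete model has a multiplication $\otimes$ in the sense of [13], defined on all of $[0,1]^2$. The distributivity axiom M2 makes $q\mapsto q\otimes c$ additive and nonnegative, so $q\otimes c=q\cdot(1\otimes c)$. Axiom M3 says that $\mu_U(F)=\mu_S(F)\otimes\mu_U(S)$ for $F\subseteq S\subseteq U$. Taking $F=S$ gives $1\otimes\mu_U(S)=\mu_U(S)$. The ordinary product rule follows, and with it the bound of Theorem 2.2.

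## 4 Betting Dialogues in Epistemic Plausibility Models

Put
$$M=\max\{a,1-b\},\qquad V=\begin{cases}a+1-b&\text{if }\varepsilon\le\min\{a,1-b\},\\ M&\text{otherwise.}\end{cases}$$
The suprema below range over the indicated models and all events $E$.

**Theorem 4.1 (Betting with CP6).** Among discrete models satisfying CP6, and hence all hypotheses of the MSN theorem without multiplication,
$$\sup P(R_\infty)=\lim_{n\to\infty}\ \sup_{W\text{ finite}}P(R_n)=M.$$

**Theorem 4.2 (Betting without CP6).** Among all discrete models,
$$\sup P(R_\infty)=\lim_{n\to\infty}\ \sup_{W\text{ finite}}P(R_n)=V.$$

We start with the lower bounds. In both examples $W=Q\cup\{1,2,\dots\}$, where the *core* $Q$ has one or two states. The least number in a set is its *top*. The idea is to reserve a share of belief for the top. When that state is ruled out, almost all of its share passes to the next number, so the core never becomes nearly certain.

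**Example 4.3 (One Core State).** Let $Q=\{x\}$ and choose $0<p_1<p_2<\dots<M$. Write $\delta_w$ for the point mass at $w$. Put $\mu_{\{x\}}=\delta_x$. If $S$ has top $u$, put
$$\mu_S=\begin{cases}\delta_u&\text{if }x\notin S,\\ p_u\delta_x+(1-p_u)\delta_u&\text{if }x\in S.\end{cases}$$

To check A4, let $U$ be the disjoint union of nonempty sets $S$ and $T$, with $x\notin T$. Then $\mu_T=\delta_v$, where $v$ is the top of $T$. Also, $\mu_U(w)\le\mu_S(w)$ for every $w\ne v$. So if $v\notin F$,
$$0=\mu_T(F)\le\mu_U(F)\le\mu_S(F).\tag{1}$$
Taking complements covers $v\in F$. Along an increasing sequence of sets, the measure eventually equals that of the union, so Lemma 3.3(1) applies.

To check CP6, give $\{x\}$ size $0$. Give a set with top $u$ size $1/(2u)$ if it omits $x$, and size $1/(2u-1)$ otherwise. The mass of $x$ strictly decreases with size. The mass of a member $k$ is $1$ at size $1/(2k)$, is $1-p_k$ at size $1/(2k-1)$, and is $0$ at all larger sizes. So Lemma 3.3(2) applies.

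**Example 4.4 (Two Core States).** Suppose that $\varepsilon\le\min\{a,1-b\}$. Let $Q=\{x,y\}$, with probabilities $q(x)=a/(1-\varepsilon)$ and $q(y)=(1-b)/(1-\varepsilon)$. Writing $u$ for the top of $S$, put
$$\mu_S=\begin{cases}q(\cdot\mid S)&\text{if }S\subseteq Q,\\ \delta_u&\text{if }S\cap Q=\emptyset,\\ (1-\varepsilon)\,q(\cdot\mid S\cap Q)+\varepsilon\delta_u&\text{otherwise.}\end{cases}$$

Again it suffices to check A4 for a disjoint union $U=S\cup T$. If one part misses $Q$, the argument for (1) applies. So let $x\in S$ and $y\in T$.

If $F$ contains both or neither of $x,y$, then $\mu_U(F)$ equals the value of $F$ in the part containing the top of $U$. If $U=Q$, all three values are equal.

If $F$ contains exactly one of $x,y$, then one of $\mu_S(F),\mu_T(F)$ is at most $\varepsilon$ and the other is at least $1-\varepsilon$. Since $\mu_U(x)\ge a\ge\varepsilon$ and $\mu_U(y)\ge1-b\ge\varepsilon$, we have $\varepsilon\le\mu_U(F)\le1-\varepsilon$, as required.

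The information structure is a chain of overlapping cells, as in the electronic mail game [15], with each cell also linked to the core. Put $K_1=\{1,2\}$ and $K_t=\{2t-2,2t-1,2t\}$ for $t\ge2$. Let
$$\Pi_1=\{Q\cup\{3,7,11,\dots\},K_1,K_3,\dots\},\qquad \Pi_2=\{Q\cup\{1,5,9,\dots\},K_2,K_4,\dots\}.$$
The numbers in $E$ are those congruent to $3$ or $0$ modulo $4$. In Example 4.3, put $x\in E$ exactly when $M=a$. In Example 4.4, put $x\in E$ and $y\notin E$.

**Lemma 4.5.** In both examples, $R_t=Q\cup\{k\mid k>2t\}$ for every $t$. If the model is restricted to $Q\cup\{1,\dots,2n+2\}$, the same formula holds within that set for $t\le n$.

*Proof.* Use induction on $t$. Call a state *favorable* to agent 1 if it is in $E$, and to agent 2 if it is not. In round $t$, the speaker has three kinds of cells that meet $R_{t-1}$.

- The set $K_t\cap R_{t-1}=\{2t-1,2t\}$ contains only unfavorable states, so the speaker refuses.
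- A cell $K_s$ with $s>t$ has the favorable top $2s-2$, so the speaker accepts.
- The cell containing $Q$ has the favorable top $2t+1$ within $R_{t-1}$. In Example 4.4, the posterior is $b$ for agent 1 and $a$ for agent 2. In Example 4.3, the respective posteriors are $1$ and $p_{2t+1}<a$ if $x\in E$, and they are $1-p_{2t+1}>b$ and $0$ otherwise. So the speaker accepts. ∎

**Remark 4.6.** After any number of rounds in Example 4.3, both agents assign at least $p_1$ to $\{x\}$ at $x$. Their posteriors are therefore common $p_1$-belief there, and they differ by more than $1-M$. Since $p_1$ can be arbitrarily close to $M$, the MSN bound $1-p_1$ stays almost tight throughout the dialogue, at a state of prior plausibility $p_1$.

The next lemma shows that these examples are optimal. The surviving states inside $E$ can carry mass at most $a$, and those outside $E$ at most $1-b$. The issue is whether both groups can carry substantial mass at once.

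**Lemma 4.7 (Alternating Chains).** Suppose that $R_1\supseteq\dots\supseteq R_n$, with $n\ge2$, are any nonempty sets in a discrete model such that the values $\mu_{R_t}(E)$ are alternately at least $b$ and at most $a$, starting with either.

1. $\mu_{R_1}(R_n)\le a+1-b$.
2. Let $\eta=1/k$ for an integer $k$ with $k>3/\varepsilon$ and $n>4^k$. If CP6 holds, or if $\min\{a,1-b\}+2\eta<\varepsilon$, then $\mu_{R_1}(R_n)\le M+2\eta$.

*Proof.* Lemma 3.2(2) gives $\mu_{R_1}(R_1\setminus R_2)\ge\varepsilon$, which proves part 1. For part 2, we may assume $a\le1-b$. Otherwise, replace $E$ by its complement and $(a,b)$ by $(1-b,1-a)$.

*Step 1: finding a nearly stationary stretch.* Put $f(s,t)=\mu_{R_s}(R_t)$. Start with the interval $[1,4^k+1]$ and divide it into quarters. If the value of $f$ on some quarter exceeds its value on the whole interval by more than $\eta$, move to that quarter and repeat. At most $k-1$ moves are possible. We thus obtain $t_1<\dots<t_5$ with
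$$f(t_1,t_5)\ge\mu_{R_1}(R_n),\qquad f(t_i,t_{i+1})\le f(t_1,t_5)+\eta\quad(1\le i\le4).$$

Write $S_i=R_{t_i}$, $Z_i=S_i\setminus S_{i+1}$, $H=S_5\cap E$ and $L=S_5\setminus E$. Each of $Z_1,\dots,Z_4$ is nonempty. Put
$$h=\mu_{S_1}(H),\qquad l=\mu_{S_1}(L),\qquad\lambda=1-h-l.$$
Regularity, applied to $R_{t_1}$ and $R_{t_1+1}$, gives $h\le a$ and $l\le1-b$. Hence $\lambda\ge\varepsilon>3\eta$. Since $\mu_{R_1}(R_n)\le h+l$, it suffices to show that $\min\{h,l\}\le2\eta$.

Regularity also shows that if $i\le4$ and $H\cup L\cup Z_i\subseteq U\subseteq S_i$, then
$$\mu_U(H)\ge h,\qquad\mu_U(L)\ge l,\qquad\mu_U(Z_i)\ge\lambda-\eta.\tag{2}$$
These lower bounds sum to $1-\eta$, so they also give upper bounds by complementation.

*Step 2: either hypothesis implies*
$$\mu_{H\cup Z_2}(Z_2)\ge1-h-2\eta=\lambda+l-2\eta.\tag{3}$$

First suppose that $a+2\eta<\varepsilon$. Let $U$ be the disjoint union of $H\cup Z_2$ and $L\cup Z_3$. By (2) and regularity,
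$$\mu_U(H\cup Z_3)\le h+\eta<\lambda-\eta\le\mu_{L\cup Z_3}(Z_3).$$
A4 for the event $H\cup Z_3$ now forces $\mu_{H\cup Z_2}(H)\le h+\eta$. This gives (3).

Next suppose that CP6 holds. The set $S_2$ is the disjoint union of $Z_2\cup Z_3$ and $S_4$. By (2),
$$\mu_{S_2}(Z_3\cup Z_4)\le\eta<\lambda-\eta\le\mu_{S_4}(Z_4),$$
so A4 forces $\mu_{Z_2\cup Z_3}(Z_3)\le\eta$. Put $A=H\cup Z_2\cup Z_3$. Regularity gives $\mu_A(Z_3)\le\eta<\mu_{S_3}(Z_3)$. Both $Z_3$ and $H$ lie in $A\cap S_3$, so CP6 and (2) yield
$$\mu_A(H)\le\mu_{S_3}(H)\le h+\eta.$$
Thus $\mu_A(Z_2)\ge1-h-2\eta$, and (3) follows by regularity.

*Step 3: one of $h,l$ is small.* Suppose that $l>2\eta$. Let $U$ be the disjoint union of $L\cup Z_1$ and $H\cup Z_2$. By (2),
$$\mu_U(Z_1\cup Z_2)\le\lambda,\qquad\mu_U(L\cup Z_2)\le l+\eta.$$
Given $H\cup Z_2$, both events have plausibility at least $\lambda+l-2\eta$, by (3). This strictly exceeds both $\lambda$ and $l+\eta$. Therefore A4 forces
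$$\mu_{L\cup Z_1}(Z_1)\le\lambda,\qquad\mu_{L\cup Z_1}(L)\le l+\eta.$$
Adding gives $1\le\lambda+l+\eta$, that is, $h\le\eta$. ∎

*Proof of Theorems 4.1 and 4.2.* By Lemma 4.5, $P(R_\infty)=p_1$ in Example 4.3, and $p_1$ can be arbitrarily close to $M$. In Example 4.4, $P(R_\infty)=a+1-b$. The finite restrictions preserve A4, preserve CP6 where it holds, and give the core the same prior. This proves the lower bounds.

For the upper bounds, suppose that $R_n\ne\emptyset$. For $1\le t\le n$, the set $R_t$ is a disjoint union of information sets at which the speaker accepts. By A4, $\mu_{R_t}(E)\ge b$ for odd $t$ and $\mu_{R_t}(E)\le a$ for even $t$. Regularity gives $P(R_\infty)\le P(R_n)\le\mu_{R_1}(R_n)$. Apply Lemma 4.7, whose bounds do not depend on the model, and let $n$ and $k$ tend to infinity. ∎

The same constants govern arbitrary learning. For a Bayesian, the event below has probability zero by Doob's martingale convergence theorem.

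**Corollary 4.8 (Failure of Martingale Convergence).** Suppose that $\mathcal R_1,\mathcal R_2,\dots$ are successively finer partitions in a discrete model. Let $G$ be the set of states $w$ at which $\mu_{\mathcal R_t(w)}(E)$ is infinitely often at least $b$ and infinitely often at most $a$. Then $P(G)\le V$, and $P(G)\le M$ under CP6. Neither bound can be lowered.

*Proof.* Let $F\subseteq G$ be finite. Choose $t$ so that any two states of $F$ that are ever separated are separated by $\mathcal R_t$. If $S\in\mathcal R_t$ meets $F$, then $S$ contains arbitrarily long alternating chains whose members all contain $F\cap S$. Lemma 4.7 and regularity give $\mu_S(F)\le V$, or $\mu_S(F)\le M$ under CP6. The other cells give $F$ the value $0$. By A4 the bound holds for $P(F)$, and by countable additivity for $P(G)$. The partitions generated by the dialogues in Lemma 4.5 show sharpness. ∎

## 5 Announcing Posteriors in Epistemic Plausibility Models

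In the examples, an acceptance does not reveal whether the speaker is certain or only confident enough. We now show that exact announcements rule out lasting disagreement.

**Definition 5.1 (Posterior Dialogue [8]).** Put $R_0(w)=W$. In round $t$, let $i=1$ if $t$ is odd and $i=2$ otherwise. Agent $i$ announces
$$r_t(w)=\mu_{\Pi_i(w)\cap R_{t-1}(w)}(E),$$
and $R_t(w)=\{w'\in R_{t-1}(w)\mid r_t(w')=r_t(w)\}$.

**Theorem 5.2 (Convergence without Multiplication).** In every discrete model, $r_t(w)$ converges at each state with $P(w)>0$. At such a state, the two agents' posteriors therefore have a common limit.

Fix such a state and omit it from the notation. Put
$$C=\bigcap_tR_t,\qquad\lambda_t=\mu_{R_t}(R_t\setminus C).$$
By regularity, $\lambda_t$ is nonincreasing, with limit $\lambda\le\lambda_0<1$. Put $\eta_t=\lambda_t-\lambda$. The product rule would force $\lambda=0$. When $\lambda>0$, we use the following substitute.

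**Lemma 5.3 (Zero-One Lemma).** Suppose that $t\le s$ and $T\subseteq R_t\setminus C$, and that
$$\gamma:=\eta_t+\lambda_s-\mu_{R_s}(T)<\min\{\lambda,1-\lambda\}.$$
Then $T\neq\emptyset$, and every value $\mu_T(F)$ is within $\gamma$ of $0$ or $1$.

*Proof.* The inequality $\gamma<\lambda$ gives $\mu_{R_s}(T)>0$. For large $n>s$, the set $T_n=T\setminus R_n$ is therefore nonempty. Put $U=T_n\cup R_n$, $Z=R_n\setminus C$ and $q_n=\mu_{T_n}(F)$. Since $\mu_{R_n}(Z)\ge\lambda$, A4 gives
$$\mu_U((T_n\cap F)\cup Z)\ge\min\{q_n,\lambda\},\qquad\mu_U((T_n\setminus F)\cup Z)\ge\min\{1-q_n,\lambda\}.$$
The left sides sum to $\mu_U(U\setminus C)+\mu_U(Z)$. By regularity, $\mu_U(U\setminus C)\le\lambda_t$ and
$$\mu_U(Z)\le\mu_{U\cap R_s}(Z)\le1-\mu_{R_s}(C)-\mu_{R_s}(T_n)=\lambda_s-\mu_{R_s}(T_n).$$

The sets $T_n$ increase to $T$. By countable additivity and Lemma 3.2(2), $q_n$ tends to $q=\mu_T(F)$. In the limit,
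$$\min\{q,\lambda\}+\min\{1-q,\lambda\}\le\lambda+\gamma.$$
The left side is one of $1$, $2\lambda$, $\lambda+q$ and $\lambda+1-q$. The assumption on $\gamma$ excludes the first two. ∎

*Proof of Theorem 5.2.* Every cell $K$ of the round-$t$ speaker that meets $R_t$ satisfies $K\cap R_t=K\cap R_{t-1}$, and so
$$\mu_{K\cap R_t}(E)=r_t.\tag{4}$$
By A4, $\mu_{R_t}(E)=r_t$. Lemma 3.2(2) gives $|r_t-\mu_C(E)|\le\lambda_t$, which settles the case $\lambda=0$. It also gives $|r_t-r_s|\le\lambda_0<1$ for all $s,t$. So when $\lambda>0$, it suffices to prove that $\min\{r_t,1-r_t\}\to0$.

Let $Y_i$ be the union of the sets $R_{t-1}\setminus R_t$ over the rounds in which $i$ speaks. Let $X_i$ be the union of the cells of $\Pi_i$ that miss $C$. Then $Y_i\subseteq X_i$, and $W\setminus C$ is the disjoint union of $Y_1$ and $Y_2$.

Call $i$ *active at $s$* if $\mu_{R_s}(Y_{3-i})\le\eta_s$. For large $s$, apply Lemma 5.3 with $t=s$, $T=R_s\setminus C$ and $F=Y_1$. Here $\gamma=\eta_s$, so regularity shows that some agent is active at $s$.

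Suppose that $i$ is active infinitely often. For a late round $t$ in which $i$ speaks, choose $s\ge t$ at which $i$ is active, and put $T=R_t\cap X_i$. Then $\gamma\le\eta_t+\eta_s\le2\eta_t$, so the lemma applies. By (4) and A4, $\mu_T(E)=r_t$. Hence $\min\{r_t,1-r_t\}\le2\eta_t$.

Suppose instead that $i$ is active only finitely often. The other agent is then active at all late times, so the preceding paragraph applies to that agent's announcements. In a late round $t$ in which $i$ speaks,
$$|r_t-r_{t-1}|\le\mu_{R_{t-1}}(R_{t-1}\setminus R_t)\le\mu_{R_{t-1}}(Y_i)\le\eta_{t-1}.$$
Thus $\min\{r_t,1-r_t\}\to0$ along the rounds of both agents. ∎

## 6 Conclusion and Applications

The two generalizations in [13] give the same static bound, but they differ sharply once agents communicate. In discrete models, an everywhere-defined multiplication makes a bet disappear at a geometric rate. With CP6 in its place, the bet can survive forever with prior plausibility arbitrarily close to $\max\{a,1-b\}$. Under A1–A4 alone, that plausibility approaches one as the interval $[a,b]$ shrinks to an interior point.

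For applications to trade, these axioms exclude common knowledge that both sides accept the bet, but they do not ensure that negotiation will expose the conflict. Restricting to finite positive models does not restore a uniform rate (Appendix A). In infinite positive models, CP6 guarantees that the dialogue ends, while A1–A4 do not (Appendix B).

We leave three questions open: whether the $O(1/\log n)$ error in Lemma 4.7 is optimal, whether positive models can approach the value $a+1-b$, and whether Theorem 5.2 has a model-independent rate like Aaronson's.

## A Finite Positive Models

In both appendices, $R_t$ refers to the betting dialogue.

**Proposition A.1.** For every $n$ and $p<M$, some finite positive model satisfying CP6 has $P(R_n)>p$.

*Proof.* Restrict Example 4.3, with $p_1>p$, to $\{x,1,\dots,N\}$, where $N=2n+2$. Denote its measures by $\mu^0_S$. In a set $S$, call the top and $x$ (where present) *major*, and call the other states *minor*. Write $S^-$ for the set of minor states. For small $\theta>0$, put
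$$\sigma(F)=\sum_{k\in F}3^{-k},\qquad\theta_u=\theta^{N+1-u},\qquad\rho(S)=1-\theta\big(\sigma(S^-)+\mathbf 1[x\in S]\big).$$
If $S$ has top $u$, give each minor state $k$ mass $\rho(S)\theta_u3^{-k}$. Subtract the total in equal shares from the $\mu_S^0$-masses of the major states. Keep $\mu_{\{x\}}=\delta_x$.

There are finitely many inequalities to check, so we may argue asymptotically as $\theta\to0$. All masses are positive. Every comparison with a threshold in the proof of Lemma 4.5 is strict for Example 4.3. So the first $n$ rounds are unchanged, and $P(R_n)>p$.

*CP6.* Order sets by their size in Example 4.3, breaking ties by $\sigma(S^-)$. This order is linear and extends inclusion. Let $A$ precede $B$, and let $w\in A\cap B$. We claim that $\mu_A(w)>\mu_B(w)$. This is clear if $\mu^0_A(w)>\mu^0_B(w)$. Otherwise there are two cases.

- The state $w$ is minor in both sets. If the tops differ, $A$ has the larger top, and the factors $\theta_u$ give the claim. If they agree, then $\rho(A)>\rho(B)$, since $\sigma<1$.
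- The state $w$ is major, and the sets have the same major states. Then $\sigma(A^-)<\sigma(B^-)$, so more is subtracted from $w$ in $B$.

This proves CP6, by Lemma 3.3(2), and also proves regularity.

*A4.* Let $U=S\cup T$ be a disjoint union with $x\notin T$, and let $v$ be the top of $T$. Taking complements, assume $F\subseteq U\setminus\{v\}$. If $F$ misses $S$ or $T$, regularity suffices. Otherwise $\mu_T(F)\sim\theta_v\sigma(F\cap T)$. Write $u$ for the top of $S$, if it has one. There are three cases.

- *$F$ contains no major state of $S$.* Then $\mu_S(F)\sim\theta_u\sigma(F\cap S)$ and $\mu_U(F)\sim\theta_{\min\{u,v\}}\sigma(F)$. So $\mu_U(F)$ exceeds the value in the part with the smaller top, and has smaller order than the value in the other part.
- *$F$ contains a major state of $S$, and $v$ is the top of $U$.* Then $\mu^0_U(F)<\mu^0_S(F)$, so $\mu_U(F)<\mu_S(F)$. If $x\in F$, then $\mu_U(F)$ stays away from zero. If not, $\mu_U(F)\sim\theta_v\sigma(F)$. Either way, $\mu_U(F)>\mu_T(F)$.
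- *$F$ contains a major state of $S$, and $u<v$.* Then $\mu_U(F)$ stays away from zero, so it exceeds $\mu_T(F)$. On passing from $S$ to $U$, no state of $S$ gains mass, and each major state loses at least $(1-o(1))\theta_u\sigma(T)/2$. The set $F\cap T$ gains $(1+o(1))\theta_u\sigma(F\cap T)$. Since $\sigma(F\cap T)<3^{-v}/2\le\sigma(T)/2$, we get $\mu_U(F)<\mu_S(F)$. ∎

## B Infinite Positive Models

**Proposition B.1.** In a positive discrete model satisfying CP6, $R_\infty=\emptyset$.

*Proof.* Suppose that $w\in R_\infty$. For $t\ge1$, the disjoint sets $N_t=R_t\setminus R_{t+1}$ satisfy $\mu_{R_t}(N_t)\ge\varepsilon$, by Lemma 3.2(2). So $W$ is infinite, and we can choose $c\ne w$ with $0<P(c)<\varepsilon$.

For large $t$, we have $c\notin N_t$ and $P(N_t\cup\{c\})<\varepsilon$. Split $W$ into $S=R_t\setminus\{c\}$ and its complement $T$. Since $\mu_S(N_t)\ge\varepsilon$, A4 forces $\mu_T(c)\le P(c)+P(N_t)$. As $T\subseteq W\setminus\{w\}$, regularity and $t\to\infty$ give $\mu_{W\setminus\{w\}}(c)\le P(c)$. CP6 now yields $P(W\setminus\{w\})\ge1$, contradicting $P(w)>0$. ∎

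**Proposition B.2.** There are positive discrete models with $P(R_\infty)$ arbitrarily close to $M$.

*Proof.* Use the states, partitions and event of Example 4.3, with $x$ renamed $0$. Fix $0<p<M$ and a small $\theta>0$. Put $\ell_0=1-p$ and $\ell_{j+1}=\theta\ell_j/(4(j+1))$, so that
$$2(j+1)\sum_{i>j}\ell_i\le\theta\ell_j.$$
For $j\in S$, put $\tau_S(j)=0$ if $j=\max S$, and otherwise put
$$\tau_S(j)=\ell_j+2(j+1)\sum_{i\in S,\ i>j}\ell_i\ \in\ [\ell_j,(1+\theta)\ell_j].$$
Define $\mu_S$ by $\mu_S(\{i\mid i>j\})=\tau_S(j)$ for $j\in S$.

These measures are positive. On every event, they are within $2\theta$ of the measures in Example 4.3 with each $p_u$ replaced by $p$. So for small $\theta$ the proof of Lemma 4.5 applies, and $P(R_\infty)\ge p-\theta$. The continuity condition of Lemma 3.3(1) follows from the formula. It remains to check A4 for a disjoint union $U=S\cup T$.

Taking complements, assume that $\emptyset\ne F\subseteq U$ and $\min U\notin F$. If a set $A$ meets $F$, define its *level* to be the predecessor in $A$ of $\min(A\cap F)$, or $-1$ if there is none. Put $\ell_{-1}=1$. A set of level $k$ satisfies
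$$(1-\theta)\ell_k\le\mu_A(F)\le(1+\theta)\ell_k.$$
For small $\theta$ these intervals are disjoint, so a lower level gives a larger value.

Let $j$ be the level of $U$, and name the parts so that $j\in S$. If $T$ has no element above $j$, then $\mu_U(F)=\mu_S(F)$. Otherwise let $v$ be its first such element, and put $\Sigma=\sum_{i\in T,\,i\ge v}\ell_i$. For $k\in S$ with $j\le k<v$,
$$\tau_U(k)-\tau_S(k)=2(k+1)\Sigma+\ell_k\mathbf 1[k=\max S].$$
Call $\{0,\dots,j\}$ a *block*, and likewise each singleton $\{k\}\subseteq S$ with $j<k<v$. On passing from $\mu_S$ to $\mu_U$, every block loses at least $2\Sigma$. The states above $v$ gain at most $\tau_U(v)\le2\ell_v\le2\Sigma$ in total. Hence an event cannot gain mass if it omits $v$, splits no block, and contains a block.

If $v\in F$, this applies to the complement of $F$, and $T$ has level below $j$. So $\mu_S(F)\le\mu_U(F)\le\mu_T(F)$.

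If $v\notin F$, it applies to $F$, which contains the block $\{\min F\}$. In this case $T$ misses $F$ or has level above $j$. So $\mu_T(F)\le\mu_U(F)\le\mu_S(F)$. ∎
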